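# Correlated Equilibrium with Risk-Conscious Players: How Many Labels Does Tractability Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a mediator who advises several players whose values are nonlinear in their beliefs. For players who use Conditional Value-at-Risk (CVaR), labeling each recommended action with an active facet makes the incentive constraints linear. Most risk functionals have no short list of facets. We show that none is needed to find an equilibrium. In normal-form and bounded-degree graphical games with arbitrary Hölder-continuous functionals, best-response queries suffice to compute a labeled $\epsilon$-correlated equilibrium in time polynomial in the game size and $\log(1/\epsilon)$. We then show that the labels cannot be bounded in number. For every fixed $K$, and every continuous, efficiently computable spectral risk measure other than the mean, finding an equilibrium with $K$ labels per action is PPAD-hard. This holds at inverse-polynomial accuracy in two-player games with lottery payoffs. For CVaR the threshold is exact: for each fixed $m\ge2$, in such games with $m$ facets per action, the problem is polynomial with $m$ labels and PPAD-complete with $m-1$.

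## 1. Introduction

Correlated equilibrium is information design in which each receiver is uncertain about what the other receivers will do (Aumann, 1974). Under expected utility, the mediator only needs to recommend actions, and obedience is linear. This is why correlated equilibria can be computed efficiently.

Risk-conscious players break this argument, since pooling two beliefs that support an action may destroy its optimality. Chen (2026) resolves the difficulty for one CVaR receiver by refining each recommendation with an active facet of the receiver's value. Two questions follow. Do labels restore tractability when the facets cannot be listed? And are the labels necessary, or are they a convenience of one linear program?

We answer both questions for the problem of finding an equilibrium. An equilibrium without labels always exists when values are continuous, so any need for labels is purely computational.

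Our first result is an algorithm that uses nothing about preferences beyond continuity and a best-response oracle. It covers spectral risk, mean-variance preferences and prospect theory. It uses one label per action and payoff-relevant state, which matches the worst-case size of the CVaR facet alphabet. It finds an equilibrium but does not optimize over equilibria.

Our second result shows that no fixed number of labels suffices for any continuous, efficiently computable spectral measure other than the mean, unless PPAD is solvable in polynomial time. For CVaR, removing a single label from the facet alphabet turns a linear program into a problem as hard as Nash equilibrium.

### 1.1. Related Work

Anunrojwong et al. (2024) study persuasion under general nonlinear preferences. Chen (2026) gives the facet LP and notes that it does not directly cover continuous spectral or non-polyhedral measures. Crawford (1990) and Keskin (2016) develop equilibrium notions without expected utility.

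The closest work is Phade and Anantharam (2018). They define mediated equilibria for prospect-theoretic players, describe them as an intersection of convex hulls, and prove that calibrated learning converges to them asymptotically. We find an approximate point of this intersection in polynomial time, without optimizing over the hulls.

The algorithm combines known tools. The minimax step and the learning rule are the response-based approachability method of Bernstein and Shimkin (2015). The use of the ellipsoid method follows Papadimitriou and Roughgarden (2008), with the purification of Jiang and Leyton-Brown (2015).

Correlated equilibrium is PPAD-hard with coupled constraints (Bernasconi et al., 2025), and with polynomial support in high-dimensional concave games (Anagnostides et al., 2026). Our hard games are explicit and finite, and the distribution of actions is unrestricted. The reduction uses the generalized matching pennies of Daskalakis et al. (2009). Its repeated conditioning is related in spirit to the hardness arguments for sparse equilibria of Foster et al. (2023).

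## 2. Model

Player $i$ has a finite action set $A_i$ and a finite state space $\Omega_i$. Her state $\sigma_i(a_{-i})\in\Omega_i$ records what matters to her about the others' actions. At belief $\mu\in\Delta(\Omega_i)$, she values action $a$ at $\rho_i(\mu,a)$. Let $N=\sum_i|A_i||\Omega_i|$.

We assume that the law of $\sigma_i$ under any rational product distribution can be computed in polynomial time. This holds in normal-form games, where $\Omega_i=A_{-i}$, and in bounded-degree graphical games, where $\Omega_i$ lists the neighbors' action profiles.

A *scheme* is a joint distribution of private messages $s_i=(a_i,\ell_i)$, each consisting of an action and a label. It *uses $K$ labels* if each action occurs in at most $K$ messages. A message $s=(a,\ell)$ induces a posterior $\mu_s$ and has regret

$$\max_{a'}\rho_i(\mu_s,a')-\rho_i(\mu_s,a).$$

A scheme is an *$\epsilon$-equilibrium* if every supported message has regret at most $\epsilon$. It is an *average $\epsilon$-equilibrium* if each player's expected regret is at most $\epsilon$. The algorithm achieves the first notion, and hardness holds already for the second.

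In a *lottery game*, each action profile gives each player an explicit lottery over rational prizes in $[0,1]$, resolved after play. A belief and an action then induce a random prize $X$. A *spectral* player values it at

$$V_g(X)=\int_0^1 g\big(\Pr(X>t)\big)\,dt, \tag{1}$$

where $g$ is continuous, convex and nondecreasing, with $g(0)=0$ and $g(1)=1$. We call $g$ *efficiently computable* if it can be evaluated within $\delta$ in time polynomial in $1/\delta$ and the length of its argument.

**Example 1.** The choice $g(p)=(p-1+r)^+/r$ gives $\mathrm{CVaR}_r$. Its value is the maximum, over prizes $b$, of the linear *facets* $b-\frac1r\mathbb E(b-X)^+$, and an $r$-quantile attains the maximum (Rockafellar and Uryasev, 2002). The choice $g(p)=p^2$ values a bet with winning probability $p$ at $p^2$. No finite list of facets represents it.

The facet argument of Chen (2026) carries over directly to games.

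**Proposition 1 (Facet labels).** *Consider two-player games in which each $\rho_i(\cdot,a)$ is the maximum of at most $m$ given rational linear forms. An exact equilibrium with $m$ labels can be found in polynomial time. Finding an exact equilibrium with one label is in PPAD.*

The proof is in Appendix A.

## 3. Computation Under Arbitrary Risk Functionals

**Theorem 2 (Polynomial-time equilibrium).** *Let $\epsilon>0$. Let $\delta\in(0,1]$ be a given rational such that moving a belief by $\delta$ in $\ell_1$ changes each $\rho_i(\cdot,a)$ by at most $\epsilon/4$. Suppose an oracle returns an $\epsilon/2$-best response at any rational belief. Then an $\epsilon$-equilibrium can be computed in time polynomial in the input size, $N$ and $\log(1/\delta)$. It is supported on at most $N+1$ action profiles and uses at most $|\Omega_i|$ labels for player $i$.*

For functionals with a fixed Hölder exponent and constant $H\ge1$, one can take $\log(1/\delta)=O(1+\log(H/\epsilon))$. No convexity, monotonicity or law invariance is required.

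The algorithm builds two tables for each player. One is the joint law of her action and state under a distribution of play. The other is a mixture of queried beliefs, each paired with her response to it. A minimax choice of queries lets the tables be matched whatever the oracle answers. The query index then serves as the label. The proof is in Appendix B.

**Corollary 3 (Exponentially many facets).** *Suppose each $\rho_i(\cdot,a)$ is a maximum of linear forms with $B$-bit rational coefficients, and an oracle returns an active form. Then an exact equilibrium can be computed in time polynomial in the input size, $N$ and $B$.*

This covers mixtures of CVaR in which the number of levels is part of the input. The same matching of tables can also be carried out by the players themselves.

**Proposition 4 (Uncoupled learning).** *Suppose each $\rho_i$ takes values in $[0,1]$ and is $H$-Lipschitz in $\ell_1$. Each player has a learning rule that uses only her own observed states and one exact best-response query per round, with the following guarantee. After $T$ rounds, the empirical distribution of play can be labeled so that player $i$'s average regret has expectation at most*

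$$(2H+1)\sqrt{2|A_i||\Omega_i|/T}.$$

The labels in Proposition 4 are assigned after play. They certify that the empirical distribution is the outcome of an approximate equilibrium.

## 4. Hardness with Boundedly Many Labels

**Theorem 5 (Bounded labels).** *Fix $K\ge1$ and an efficiently computable $g$ as in (1), other than the identity. Given a two-player lottery game in which both players use $V_g$, and $1/\eps$ in unary, it is PPAD-hard to find an average $\epsilon$-equilibrium with $K$ labels. This holds for games with $K+2$ prizes.*

When $g$ is the identity, one label suffices by the classical LP.

**Corollary 6 (Exact threshold for CVaR).** *Fix a rational $r\in(0,1)$ and $m\ge2$. Consider two-player $\mathrm{CVaR}_r$ lottery games with $m+1$ prizes, the lowest of which has probability below $r$ in every lottery. Each action then needs at most $m$ facets. An exact equilibrium with $m$ labels can be found in polynomial time. Finding one with $m-1$ labels is PPAD-complete, and remains so at inverse-polynomial accuracy.*

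The obstacle is that $K$ labels let the mediator mix any $K$ unlabeled equilibria. A gadget that computes a nonlinear gate on marginal probabilities is therefore defeated by two labels.

We instead use a tree of copies of a hard circuit. If the variables of a copy are nearly deterministic, they solve the circuit. Otherwise some variable falls on both sides of a threshold, and we pass to a fresh copy that is active on one side only. Failing $K$ times produces $K+1$ disjoint events of nonnegligible probability. A special action forces the mediator to spend a different label on each event. Appendix C constructs the game, and Appendix D analyzes it.

## 5. Conclusion

For finding a correlated equilibrium, the benefit of refined recommendations does not depend on polyhedral structure. One label per action and state suffices for any Hölder-continuous functional with a best-response oracle. A fixed number of labels leaves the problem PPAD-hard for the spectral measures of Theorem 5. For CVaR with a fixed number of facets, the facet alphabet is the smallest that guarantees tractability, unless PPAD is easy.

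## Appendix A. Facet Labels

**Proof of Proposition 1.** Form the bimatrix game whose strategies are action-facet pairs. A player's payoff is her own facet evaluated at the opponent's action. If a pair is a best response to a belief, its action maximizes $\rho_i$ at that belief.

A correlated equilibrium of this game, found by an LP, is therefore an equilibrium with $m$ labels. In a Nash equilibrium, all of a player's messages induce the same belief, so the labels can be erased. Exact bimatrix Nash equilibrium is in PPAD (Papadimitriou, 1994). ∎

## Appendix B. Algorithmic Proofs

Write $e_a$ for a point mass. Given a matrix $W_i\in\mathbb Q^{A_i\times\Omega_i}$, linear programming yields a value $v_i$ and distributions $x_i,\mu_i$ such that

$$W_i(x_i,\omega)\le v_i\le W_i(a,\mu_i)\qquad\text{for all }a\in A_i,\ \omega\in\Omega_i. \tag{2}$$

**Proof of Theorem 2.**

*One round of queries.* Given $W=(W_i)_i\in\mathbb Q^N$, solve (2) for every player. Under the product of the $x_i$, a player's action is independent of her state. Hence

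$$\mathbb E\sum_iW_i(a_i,\sigma_i(a_{-i}))\le\sum_iv_i.$$

Fixing the actions one at a time by conditional expectations gives a pure profile $a$ that satisfies the same inequality. Let $b_i$ be the oracle's response at $\mu_i$, and set

$$z_i=e_{b_i}\otimes\mu_i-e_{a_i}\otimes e_{\sigma_i(a_{-i})}.$$

By (2), the vector $z=(z_i)_i$ satisfies $\langle W,z\rangle\ge0$. Also $\|z\|_2\le2N$.

*Matching the tables.* Let $\kappa=\delta/(8(N+1))$ and $\delta_0=\kappa^{N+3}$. Run the central-cut ellipsoid method from the ball of radius 2, with the usual rounding (Grötschel et al., 1988, Chapter 3). At center $W^t$, compute $z^t$ as above and keep the half-space $\langle W-W^t,z^t\rangle\le0$. Stop if $z^t=0$, or when the volume falls below that of a ball of radius $\delta_0/(2N)$. This takes polynomial time.

The convex hull of the $z^t$ comes within Euclidean distance $\delta_0$ of zero. Otherwise some unit vector $W^*$ has $\langle W^*,z^t\rangle<-\delta_0$ for all $t$. Every $W$ within $\delta_0/(2N)$ of $W^*$ then satisfies $\langle W,z^t\rangle<0\le\langle W^t,z^t\rangle$. That ball survives every cut, which is a contradiction.

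Linear programming and Carathéodory's theorem now give convex weights $c_t$, at most $N+1$ of them positive, with $\|\sum_tc_tz^t\|_1\le N\delta_0$.

*Removing small weights.* One of the intervals $[\kappa^{j+1},\kappa^j)$, for $1\le j\le N+2$, contains no weight. Put $\theta=\kappa^j$ and discard the weights below $\kappa\theta$. Some weight remains, and all remaining weights are at least $\theta$. Summing over them, define

$$p_i=\sum_tc_t\,e_{a_i^t}\otimes e_{\sigma_i(a^t_{-i})},\qquad q_i=\sum_tc_t\,e_{b_i^t}\otimes\mu_i^t.$$

Then

$$\|p_i-q_i\|_1\le N\delta_0+2(N+1)\kappa\theta\le\delta\theta/2. \tag{3}$$

Every positive entry of $p_i$ is at least $\theta$, so the corresponding entry of $q_i$ is positive.

*Assigning labels.* Draw profile $a^t$ with probability proportional to $c_t$. When player $i$ has action $a$ and state $\omega$, send her label $u$ with probability

$$c_u\,\mathbf 1\{b_i^u=a\}\,\mu_i^u(\omega)\big/q_i(a,\omega).$$

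Labels are drawn independently across players. The posterior after label $u$ is proportional to

$$\nu_u(\omega)=c_u\mu_i^u(\omega)\,p_i(b_i^u,\omega)\big/q_i(b_i^u,\omega),$$

with $0/0=0$. Since $c_u\mu_i^u(\omega)\le q_i(b_i^u,\omega)$, inequality (3) gives $\|\nu_u-c_u\mu_i^u\|_1\le\delta c_u/2$. The posterior is thus within $\delta$ of $\mu_i^u$, and its regret is at most $\epsilon/2+2\cdot\epsilon/4=\epsilon$.

Finally, $p_i(a,\cdot)$ is the sum of the vectors $\nu_u$ with $b_i^u=a$. Rewrite it as a nonnegative combination $\sum_uk_u\nu_u$ of at most $|\Omega_i|$ of them. Send label $u$ with probability $k_u\nu_u(\omega)/p_i(a,\omega)$. The distribution of play and the retained posteriors are unchanged. ∎

**Proof of Corollary 3.** The functionals are $2^B$-Lipschitz. Apply Theorem 2, and attach to each message $s$ a form $f_s$ of its action that is active at its posterior.

Consider an LP whose variables are a distribution on the $N+1$ or fewer profiles, a vector $\nu_s\ge0$ for each message, and a slack $\xi\ge0$. Require the vectors attached to action $a$ of player $i$ to sum to the joint law $p_i(a,\cdot)$. Require $\langle f_s-f,\nu_s\rangle\ge-\xi$ for every form $f$ of every action of that player. Minimize $\xi$.

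The optimum is at most $\epsilon$. The LP has $O(N^2)$ variables and $O(B)$-bit coefficients, so a positive optimum is at least $2^{-\mathrm{poly}(N,B)}$. This bound does not depend on $\epsilon$. Choosing $\epsilon$ below it forces the optimum to be zero. The oracle separates the constraints, so the LP can be solved exactly in polynomial time (Grötschel et al., 1988, Chapter 6). Sending $s$ with probability $\nu_s(\omega)/p_i(a,\omega)$ gives an exact equilibrium. ∎

**Proof of Proposition 4.** Fix a player and start from $W^0=0$. In round $t$, solve (2) for $W^{t-1}$, obtaining $x^t$ and $\mu^t$. Play $a^t\sim x^t$, query the response $b^t$ at $\mu^t$, observe $\omega^t$, and set

$$W^t=W^{t-1}+e_{a^t}\otimes e_{\omega^t}-e_{b^t}\otimes\mu^t.$$

Given the past, $a^t$ and $\omega^t$ are independent. By (2), the increment has nonpositive expected inner product with $W^{t-1}$. Its squared norm is at most 2, so $\mathbb E\|W^T\|_2^2\le2T$.

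Let $p$ and $q$ be the time averages of the two tables, and let $\Delta=\|p-q\|_1$. Then $\mathbb E\Delta\le\sqrt{2|A_i||\Omega_i|/T}$.

At $(a,\omega)$, send label $t$ with probability

$$\mathbf 1\{b^t=a\}\,\mu^t(\omega)\big/\big(T\max\{p(a,\omega),q(a,\omega)\}\big),$$

and otherwise send a spare label. Spare labels have total probability $\Delta/2$.

Label $t$ has joint measure $\nu_t\le\mu^t/T$. Writing $m_t$ for its mass, we have $\sum_t(1/T-m_t)=\Delta/2$ and $\|\nu_t-m_t\mu^t\|_1\le2(1/T-m_t)$. The average regret is therefore at most $2H\Delta+\Delta/2$. ∎

## Appendix C. Construction of the Hard Games

Throughout, implied constants may depend on $K$ and $g$. Write $[t]$ for $t$ clipped to $[0,1]$, applied coordinatewise to vectors, and $t^-=\max\{-t,0\}$.

### C.1. The source problem

In PURE-CIRCUIT, each of $n$ nodes is the output of one gate and must be assigned $0$, $1$ or $\bot$.

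- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if it lies in $\{0,1\}$.

Finding such an assignment is PPAD-complete (Deligkas et al., 2022).

Define $F:[0,1]^n\to[0,1]^n$ as follows. The output of a NOR gate with inputs $u,u'$ has coordinate function $[3-5\max\{x_u,x_{u'}\}]$. The outputs of a PURIFY gate with input $u$ have $[5x_u-1]$ and $[5x_u-3]$. Each $F_i$ has at most two inputs and is 5-Lipschitz in each.

Any $x$ with $\|F(x)-x\|_\infty\le1/5$ solves the instance: read values at most $1/5$ as 0, values at least $4/5$ as 1, and the rest as $\bot$.

### C.2. A tree of copies

Fix the constants

$$\eta=\tfrac1{400},\qquad \beta_t=(\eta^2/2)^t,\qquad \zeta=\eta\beta_K,\qquad R=\lceil2/\zeta\rceil.$$

Take a rooted tree of depth $K$. Each internal vertex has one child for each pair $(i,\theta)$, where $i$ is a circuit node and $\theta\in\eta\mathbb Z\cap[0,1]$. There are $L=(401n)^K$ leaves.

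Each internal vertex $\alpha$ carries variables $x_\alpha=(x_{\alpha,1},\dots,x_{\alpha,n})\in[-R,R]^n$. Define *margins* by $M_{\rm root}=1$ and

$$M_{\alpha'}=\min\{M_\alpha,\ x_{\alpha,i}-\theta\}\quad\text{for the child }\alpha'\text{ of }\alpha\text{ indexed by }(i,\theta).$$

The *drift* of variable $j=(\alpha,i)$ is

$$v_j(x)=M_\alpha^+\cdot\big(F_i([x_\alpha])-[x_j]\big).$$

We have $|v_j|\le1$. Also $x_jv_j\le1$, because $v_j\le0$ when $x_j>1$ and $v_j\ge0$ when $x_j<0$.

Each leaf $\lambda$ has a set $J_\lambda$ of at most $3K$ variables. For each edge $(i,\theta)$ leaving a vertex $\alpha$ on the path to $\lambda$, it contains $(\alpha,i)$ and the inputs of $F_i$ in copy $\alpha$. For each $j=(\alpha,i)$, fix a leaf $\lambda(j)$ whose path uses the edge $(i,0)$ at $\alpha$. Then $v_j$ depends only on $J_{\lambda(j)}$.

For a given leaf, write $1=M_0\ge\dots\ge M_K$ for the margins on its path, and put $M_{K+1}=-1$. Define

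$$w_t=\Big[\tfrac12+\tfrac{M_t}{2\zeta}\Big]\quad(1\le t\le K),\qquad Y_\ell=\{M_\ell\ge\zeta,\ M_{\ell+1}\le-\zeta\}\quad(0\le\ell\le K).$$

### C.3. An idealized game

Let $G:[0,L]\to\mathbb R$ be convex and $O(L)$-Lipschitz, with $G(0)=G(1)=0$ and $G(1/2)=-1$. Lemma 7 obtains $G$ from $g$.

Let $\gamma=L^{-C}$ for a large integer constant $C$. A quantity is *negligible* if it is $O(L^c\sqrt\gamma)$, where $c$ and the implied constant do not depend on $C$. We write $\approx$ for equality up to a negligible error. We take $C$ large enough that every negligible quantity below is at most $\zeta/2$.

Assignments take values in $\gamma^2\mathbb Z\cap[-R,R]$. The actions are as follows.

- Row chooses a leaf $\lambda$. She then plays either a *report* $(\lambda,x)$, where $x$ is an assignment to $J_\lambda$, or the *audit* $z_\lambda$.
- Column chooses a leaf $\lambda'$, an assignment $y$ to $J_{\lambda'}$, and a *test* consisting of a leaf $\lambda''$ and a sign $\varsigma$.

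Both action sets have polynomial size. Let $\tau$ equal $\varsigma$ if Row plays $z_{\lambda''}$, equal $-\varsigma$ if she reports at $\lambda''$, and equal zero otherwise. When Row reports, put

$$d=\sum_{j\in J_\lambda\cap J_{\lambda'}}(x_j-y_j)^2,\qquad \varphi=\sum_{j\in J_{\lambda'}:\,\lambda(j)=\lambda}y_j\,v_j(x).$$

When she audits, put $d=\varphi=0$. The players maximize the expectations of

$$\text{Row: }\ -\mathbf 1\{\lambda=\lambda'\}-\gamma\tau-\gamma^2d,\qquad \text{Column: }\ \mathbf 1\{\lambda=\lambda'\}+\gamma(\tau-d+\gamma\varphi),$$

with one nonlinear addition. At belief $\mu$, the audit $z_\lambda$ costs Row a further $\gamma D_\lambda(\mu)$, where

$$D_\lambda(\mu)=\sum_{t=1}^K\Big(L\,\mathbb E_\mu\big(\mathbf 1_\lambda\,G(w_t(y))\big)-G\big(L\,\mathbb E_\mu(\mathbf 1_\lambda\, w_t(y))\big)\Big)$$

and $\mathbf 1_\lambda=\mathbf 1\{\lambda'=\lambda\}$.

**Lemma 7 (Realization).** *For a suitable $G$, one can construct in polynomial time a lottery game with $K+2$ prizes whose $V_g$-values equal $c_0+c_1(\text{idealized value}+O(\gamma^6))$ at all beliefs, where $c_1=\Theta(\gamma^6)$. For $\mathrm{CVaR}_r$, the lowest prize always has probability below $r$.*

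**Proof.** Choose a rational $p^*\in(0,1)$ such that $g(p^*)>0$ and $g$ is not affine on $[0,p^*]$. Put $\kappa=(1-p^*)/3$. By convexity, $g$ is Lipschitz on $[0,p^*+2\kappa]$, and its slopes beyond $p^*$ are at least $g(p^*)$.

*A curved interval.* Take $u=p^*/(2k)$ for an integer $k=\Theta(L)$ with $2uL\le\kappa$. The positive number $g(0)-2g(p^*/2)+g(p^*)$ is a combination of the second differences of $g$ at step $u$, with nonnegative weights totaling $k^2$. By enumeration we find $p\in[0,p^*-2u]$ with

$$\Delta:=\tfrac12\big(g(p)+g(p+2u)\big)-g(p+u)=\Omega(L^{-2}).$$

The function

$$G(w)=\big(g(p+2uw)-(1-w)g(p)-w\,g(p+2u)\big)/\Delta$$

has the required properties.

*A nearly straight interval.* Divide $[p^*+\kappa,p^*+2\kappa]$ into $\gamma^{-6}$ equal intervals. Their chord slopes are nondecreasing and bounded. We can therefore find an interval $[q,q']$ whose two neighbors have slopes differing by $O(\gamma^6)$. All slopes of $g$ on $[q,q']$ lie between those two. Put $c_1=(g(q')-g(q))/8$.

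*The lotteries.* Let $\xi=c_1\gamma/\Delta$, and use the prizes $0$ and $\frac12+t\xi$ for $0\le t\le K$. A payoff $f\in[-2,2]$ is encoded by

$$\Pr(X\ge\tfrac12)=q+(q'-q)(f+2)/4.$$

In (1), this contributes $c_0+c_1(\mathbb E_\mu f+O(\gamma^6))$. Reports and Column's actions use no prize above $\frac12$. For $z_\lambda$, set

$$\Pr(X\ge\tfrac12+t\xi)=p+2uL\,\mathbf 1_\lambda\, w_t(y),\qquad 1\le t\le K.$$

These probabilities are nonincreasing in $t$ and at most $q$. They contribute

$$c_1\gamma\sum_tG\big(L\,\mathbb E_\mu(\mathbf 1_\lambda w_t)\big),$$

plus $c_1$ times the expectation of a negligible function of Column's action. Subtract that function from $f$, and include in $f$ the linear part of $-\gamma D_\lambda$. The payoffs remain in $[-2,2]$.

Rounding to rationals at inverse-polynomial precision preserves the error bound. For CVaR, $g(p^*)>0$ implies $q>1-r$. ∎

## Appendix D. Analysis of the Hard Games

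Write $\mu(\lambda)$ for the probability that the opponent's leaf is $\lambda$.

**Lemma 8 (Audit cost).** *Up to additive errors $O(L^2)\,|\mu(\lambda)-1/L|$, the following bounds hold.*

1. *For every assignment $x$ to $J_\lambda$, we have $D_\lambda(\mu)\le O(L^2)\,\mathbb E_\mu(\mathbf 1_\lambda\|y-x\|_2)$.*
2. *There is $\ell(\mu)\in\{0,\dots,K\}$ such that $D_\lambda(\mu)\ge\mu(\lambda'=\lambda,\ y\in Y_\ell)$ for every $\ell\ne\ell(\mu)$.*

**Proof.** If $\mu(\lambda)=0$, then $D_\lambda=0$ and both claims hold. Otherwise let $\mathbb E'$ condition on $\lambda'=\lambda$, and let $\bar w_t=\mathbb E'w_t$. Up to the stated error,

$$D_\lambda(\mu)=L\mu(\lambda)\sum_t\big(\mathbb E'G(w_t)-G(\bar w_t)\big).$$

Comparing both terms with $G(w_t(x))$ gives the first bound.

Let $w^*$ minimize $G$ on $[0,1]$, and let $\ell(\mu)$ count the indices with $\bar w_t\ge w^*$. These form an initial segment. Choose a supporting line $T_t$ of $G$ at $\bar w_t$, with nonnegative slope for $t\le\ell(\mu)$ and nonpositive slope otherwise. The $t$-th summand is the expectation of $G(w_t)-T_t(w_t)\ge0$, and $T_t(1/2)\le-1$.

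If $\ell>\ell(\mu)$, then $T_\ell(1)\le-1$, and $w_\ell=1$ on $Y_\ell$. If $\ell<\ell(\mu)$, then $T_{\ell+1}(0)\le-1$, and $w_{\ell+1}=0$ on $Y_\ell$. In either case one integrand is at least 1 on $Y_\ell$. ∎

**Lemma 9 (Local distributions).** *Take an average $O(\gamma^6)$-equilibrium of the idealized game with $K$ labels. Let $\pi_\lambda$ be the law of $y$ given $\lambda'=\lambda$.*

1. *If $f$ depends only on $J_\lambda\cap J_{\lambda'}$, takes values in $[-1,1]$, and is 2-Lipschitz in the maximum norm, then $|\pi_\lambda f-\pi_{\lambda'}f|\le\zeta$.*
2. *For every variable $j$, we have $|\pi_{\lambda(j)}v_j|\le\zeta$.*
3. *For every leaf $\lambda$, some $\ell\in\{0,\dots,K\}$ has $\pi_\lambda\min\{M_\ell^+,M_{\ell+1}^-\}\le2\zeta$.*

**Proof.**

*Step 1: leaves are nearly uniform.* All payoff terms other than $\mathbf 1\{\lambda=\lambda'\}$ are negligible. Each player can switch to her best leaf after each message. Up to negligible errors, this gives

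$$\mathbb E_{\rm Column}\max_\lambda\mu_s(\lambda)\le\Pr(\lambda=\lambda')\le\mathbb E_{\rm Row}\min_\lambda\mu_s(\lambda).$$

The left side is at least $1/L$ and the right side is at most $1/L$. Hence, for both players,

$$\mathbb E\sum_\lambda|\mu_s(\lambda)-1/L|\approx0. \tag{4}$$

In particular, the errors in Lemma 8 are negligible on average.

*Step 2: reports agree with Column's assignments.* Fix a variable $j$ and a sign $\sigma$. Let $h=\gamma^2$ and $\psi(t)=(R-\sigma t)/(2R)$. Consider the following deviation for either player. If her action assigns value $t$ to $j$, she changes it to $t+\sigma h$ with probability $\psi(t)$. This never leaves the grid.

On a profile where both actions assign $j$, the two unilateral gains in $-d$ sum to

$$2\sigma h(x_j-y_j)\big(\psi(y_j)-\psi(x_j)\big)-O(h^2)=\frac hR(x_j-y_j)^2-O(h^2).$$

Let $E_j$ be the event that Row reports at $\lambda(j)$ and $j\in J_{\lambda'}$. On $E_j$, Column's deviation also changes $\varphi$ by $\sigma h\psi(y_j)v_j(x)$ in expectation. Divide Row's regret bound by $\gamma^2h$ and Column's by $\gamma h$, then add:

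$$\frac1R\,\mathbb E\big((x_j-y_j)^2;\ \text{both assign }j\big)+\gamma\sigma\,\mathbb E\big(\psi(y_j)v_j(x);E_j\big)\le O(\gamma^2). \tag{5}$$

The first expectation is therefore $O(\gamma)$. There are $O(L)$ variables, so $\mathbb E\sqrt d\approx0$.

Now drop the first term of (5), divide by $\gamma$, and replace $\psi(y_j)$ by $\psi(x_j)$ at negligible cost. Since $x_jv_j\le1$, we have $\sigma\psi(x_j)v_j\ge\sigma v_j/2-1/(2R)$. Using both signs gives

$$\big|\mathbb E(v_j(x);E_j)\big|\le\Pr(E_j)/R+\text{negligible}. \tag{6}$$

*Step 3: audits have negligible cost.* Let Row replace every report at $\lambda$ by $z_\lambda$, and every $z_\lambda$ by the report $(\lambda,0)$. This preserves her leaf and reverses the sign of $\tau$. Her regret bound, divided by $\gamma$, gives

$$2\mathbb E\tau+\mathbb E\big(D_\lambda(\mu_s);\text{audit}\big)\le\mathbb E\big(D_\lambda(\mu_s);\text{report}\big)+O(\gamma). \tag{7}$$

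By Lemma 8(1) and Step 2, the right side is at most a negligible quantity.

Column can test any fixed leaf $\lambda$ and choose the sign as a function of her action $b$. Thus

$$\mathbb E\tau\ge\sum_b\big|\Pr(z_\lambda,b)-\Pr(\text{report at }\lambda,\ b)\big|-O(\gamma^5). \tag{8}$$

By Lemma 8(2), each leaf's contribution to the audit term in (7) is nonnegative up to a negligible error. Consequently each such contribution is negligible, and so is the sum in (8). Together with (4), this gives

$$\Pr(z_\lambda,\cdot)\approx\Pr(\text{report at }\lambda,\ \cdot)\approx\frac{\Pr(\cdot)}{2L} \tag{9}$$

in total variation, as measures on Column's actions.

*Step 4: conclusions.* Let $f$ be bounded and Lipschitz, with constant bounds, and depend only on $J_\lambda\cap J_{\lambda'}$. Applying (4), Step 2 and (9) in turn,

$$\frac1L\mathbb E(f(x);\text{report at }\lambda)\approx\mathbb E(f(x);\text{report at }\lambda,\ \lambda')\approx\mathbb E(f(y);\text{report at }\lambda,\ \lambda')\approx\frac{\pi_{\lambda'}f}{2L^2}.$$

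The same chain holds with $\lambda'=\lambda$, and its first term does not change. This proves claim 1.

The first approximation holds for every bounded function on $J_\lambda$. Taking $\lambda=\lambda(j)$, we obtain for every $\lambda'$

$$\mathbb E(v_j(x);\text{report at }\lambda,\ \lambda')\approx\frac{\pi_\lambda v_j}{2L^2},\qquad\Pr(\text{report at }\lambda,\ \lambda')\approx\frac1{2L^2}.$$

Sum over the leaves $\lambda'$ with $j\in J_{\lambda'}$, and use (6) and $1/R\le\zeta/2$. This proves claim 2.

At most $K$ messages recommend $z_\lambda$. Some $\ell\in\{0,\dots,K\}$ therefore differs from $\ell(\mu_s)$ for all of them. This is the only use of the label bound. By Lemma 8(2) and Step 3,

$$\Pr(z_\lambda,\ \lambda'=\lambda,\ y\in Y_\ell)\approx0.$$

By (9), $\pi_\lambda(Y_\ell)\approx0$. The function $\min\{M_\ell^+,M_{\ell+1}^-\}$ is at most 1 everywhere and at most $\zeta$ outside $Y_\ell$. This proves claim 3. ∎

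**Lemma 10 (Decoding).** *From distributions satisfying Lemma 9, one can find in polynomial time a point $\bar x\in[0,1]^n$ with $\|F(\bar x)-\bar x\|_\infty\le1/5$.*

**Proof.** Call a vertex $\alpha$ of depth $t$ *heavy* if $\pi_\lambda M_\alpha^+\ge\beta_t$ for every leaf $\lambda$ in its subtree. The root is heavy.

Let $\alpha$ be heavy with $t<K$. For each node $i$, let $\nu_i$ be the probability measure obtained by reweighting $\pi_{\lambda(\alpha,i)}$ by $M_\alpha^+$. Say that $\alpha$ *splits* if some pair $(i,\theta)$ has

$$\nu_i(x_{\alpha,i}\ge\theta+\eta)\ge\eta\qquad\text{and}\qquad\nu_i(x_{\alpha,i}\le\theta-\eta)\ge\eta.$$

Suppose it does, and let $\alpha'$ be the corresponding child. Since $M_\alpha\le1$, we have $M_{\alpha'}^+\ge\eta M_\alpha^+$ on the first event. On the second, $\min\{M_\alpha^+,M_{\alpha'}^-\}\ge\eta M_\alpha^+$. Both functions thus have expectation at least $\eta^2\beta_t=2\beta_{t+1}$ under $\pi_{\lambda(\alpha,i)}$. By Lemma 9(1), both have expectation at least $\beta_{t+1}$ at every leaf in the subtree of $\alpha'$. In particular, $\alpha'$ is heavy.

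If we could split $K$ times starting from the root, we would reach a leaf with

$$\pi_\lambda\min\{M_\ell^+,M_{\ell+1}^-\}\ge\beta_K>2\zeta\qquad\text{for all }0\le\ell\le K.$$

The case $\ell=K$ is the heaviness of the leaf. This contradicts Lemma 9(3). Hence some heavy internal vertex $\alpha$ does not split, and descending the tree finds it.

Let $\bar x_i$ be a median of $[x_{\alpha,i}]$ under $\nu_i$. If $\bar x_i\le1-2\eta$, choose a threshold $\theta\in[\bar x_i+\eta,\bar x_i+2\eta]$. The second splitting inequality holds, so the first fails. Thus

$$\nu_i\big([x_{\alpha,i}]\ge\bar x_i+3\eta\big)<\eta.$$

This bound is trivial if $\bar x_i>1-2\eta$. The lower tail is symmetric, so

$$\nu_i\big|[x_{\alpha,i}]-\bar x_i\big|\le5\eta.$$

If $i'$ is an input of $F_i$, apply Lemma 9(1) to $M_\alpha^+\big(|[x_{\alpha,i'}]-\bar x_{i'}|-5\eta\big)$. Since $\zeta/\beta_t\le\eta$, we get

$$\nu_i\big|[x_{\alpha,i'}]-\bar x_{i'}\big|\le6\eta.$$

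Lemma 9(2) similarly gives $\big|\nu_i\big(F_i([x_\alpha])-[x_{\alpha,i}]\big)\big|\le\eta$. Combining these bounds,

$$|F_i(\bar x)-\bar x_i|\le2\cdot5\cdot6\eta+\eta+5\eta=66\eta<\tfrac15.\qquad∎$$

**Proof of Theorem 5.** Given a PURE-CIRCUIT instance, build the game of Lemma 7. Choose an inverse-polynomial $\epsilon\le c_1\gamma^6$. An average $\epsilon$-equilibrium with $K$ labels is an average $O(\gamma^6)$-equilibrium of the idealized game. Lemmas 9 and 10 turn it into a solution of the instance. ∎

**Proof of Corollary 6.** The lowest prize is never an $r$-quantile, so the facets of the other $m$ prizes suffice. Proposition 1 gives the algorithm and PPAD membership. Theorem 5 with $K=m-1$ gives hardness, because Lemma 7 places its games in the stated class. ∎

## Appendix E. Limitations

Theorem 2 does not optimize a designer's objective. Its running time depends on $|\Omega_i|$, so it is not polynomial for succinct games in which a player has exponentially many relevant states.

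Theorem 5 uses lottery payoffs and inverse-polynomial accuracy, and the degree of the reduction grows with $K$. We do not prove hardness for sure payoffs, for constant accuracy, or for a number of labels that grows with the game.
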